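\documentclass[11pt, reqno]{amsart}

\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{prop}{\bf Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\baselineskip=17pt

\title[Exact rates of value iteration]
{Exact Rates of Value Iteration for Continuous-time Zero-Sum Games with Stopping and Control}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the iteration by which Pal and Saha solve discounted zero-sum games with stopping and control on a countable Markov chain with unbounded rates. Their hypotheses involve a chain of $N$ Lyapunov functions and a further function with growth rate $c$. Let $\alpha$ be the discount rate and $\theta=\min\{1,\alpha/c\}$. Fix the initial state, and take the worst case over all games that satisfy the hypotheses with given, sufficiently large, constants. We show that the error of the $n$th iterate has exact order $n^{-\theta}(\log n)^{(N-1)(1-\theta)}$, and that no estimate of the value based on the pay-offs within $n$ jumps has a better order. The strategy that this iterate prescribes to the maximizer has a loss of the same order. The strategy prescribed to the minimizer is much worse. Its loss has exact order $n^{-1/2}$ if $\alpha\geq c$, and
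\[
n^{-\theta^2/(1+\theta)}(\log n)^{(N-1)(1-\theta)-\theta/(2+2\theta)}\quad\mbox{if }\alpha<c.
\]

\noindent{\bf Keywords:} zero-sum game; stopping time; unbounded rates; value iteration; lower bound.
\end{abstract}

\maketitle

\section{INTRODUCTION}
This article determines how fast value iteration solves a discounted zero-sum game with stopping and control when the transition rates are unbounded. Games of stopping go back to Dynkin \cite{Dy}. Games with both stopping and control were treated in discrete time in \cite{GR}, and for continuous-time Markov chains by Pal and Saha \cite{PS}. They obtain the value as the limit of an increasing sequence $u_n$ and read off a saddle point from the limit, but give no rate. For games without stopping, Guo and Hern\'andez-Lerma \cite{GH05} proved that value iteration converges, and that it does so exponentially fast when the rates are bounded. Geometric bounds also hold for discrete-time games with stopping whose state-dependent discount factors stay away from one \cite{FG}. With unbounded rates the one-step discount factors approach one and the contraction argument fails. For this case, truncations of the state space are studied in \cite{PL}. Recently Guo and Zheng \cite{GZ} extended \cite{PS} to signed pay-offs and history-dependent controls. They also introduced a decreasing sequence of iterates, and use its distance from the increasing one as a termination test. To our knowledge, the order of convergence with unbounded rates has not been determined, either for the values or for the strategies.

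We determine both orders, in the worst case over games that satisfy the hypotheses of \cite{PS} with fixed constants. The value converges at a polynomial rate, whose exponent depends on a constant that plays only a qualitative role in \cite{PS}. No scheme that inspects only the pay-offs within $n$ jumps of the initial state can improve this rate. For a contraction, a strategy that is greedy for an approximate value loses at most a constant multiple of the approximation error \cite{SY}. Here that remains true of the maximizer's worst-case loss but fails for the minimizer's. For example, if $N=1$ and $c=2\alpha$, the value error and the maximizer's loss have order $n^{-1/2}$, while the minimizer's loss has order $(n\log n)^{-1/6}$. The minimizer recovers the faster rate by iterating from above. We work under a slightly more general drift condition, which also includes the single-function condition of \cite{GZ}.

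Two ideas are adapted from elsewhere. The logarithmic gain in Proposition \ref{res} uses the link between averaged iterations and random walks developed by Baillon and Bruck \cite{BB} and by Cominetti, Soto and Vaisman \cite{CSV}. In our setting the averaging weight depends on the state and is not bounded away from zero. Hiding a reward at the end of a long chain is a familiar device in lower bounds for value iteration, see \cite{GG}. Section 2 describes the game, section 3 proves the upper bounds, and section 4 gives the examples that match them.

\section{Game Formulation}
A game is a tuple $\{S,U,V,q,r,\psi_1,\psi_2\}$. The state space $S$ is countable and contains a distinguished initial state $0$. The metric spaces $U$ and $V$ are the action sets of player $I$, who minimizes, and player $II$, who maximizes. The rates $q(j|i,a,b)$ are non-negative for $j\neq i$, sum to zero over $j$, and satisfy $q(i):=\sup_{a,b}|q(i|i,a,b)|<\infty$. The reward rate $r(i,a,b)$ and the stopping pay-offs $\psi_1(i),\psi_2(i)$ are non-negative. We write
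\[
Q^{ab}f(i)=\sum_{j\in S}q(j|i,a,b)f(j),
\]
and extend $r$ and $Q$ to mixed actions by integration. An inequality $Qf\leq g$ is understood to hold for all states and actions.

A strategy of player $I$ consists of a stationary control $\Phi:S\to\mathcal{P}(U)$ and a stopping time $\Theta^1$ of the state process $X_t$. A strategy $(\Psi,\Theta^2)$ of player $II$ is defined in the same way. With $\Theta=\Theta^1\wedge\Theta^2$, the pay-off is
\begin{align*}
J_\alpha(i,\Phi,\Psi,\Theta^1,\Theta^2)=\mathbb{E}_i^{\Phi,\Psi}\Big[&\int_0^{\Theta}e^{-\alpha t}r(X_t,\Phi(X_t),\Psi(X_t))\,dt\\
&+e^{-\alpha\Theta}\big\{\psi_1(X_\Theta)1_{\{\Theta^1<\Theta^2\}}+\psi_2(X_\Theta)1_{\{\Theta^1\geq\Theta^2\}}\big\}\Big],
\end{align*}
where the last term is zero if $\Theta=\infty$. When the upper and lower values agree, their common value is denoted by $u^*$.

Fix $\alpha>0$, $c>0$, $0\leq\rho<\min\{\alpha,c\}$, an integer $N\geq1$, and $M\geq1$.

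\noindent{\bf Assumption (A1):} There are non-negative functions $w_1,\dots,w_N$ such that, with $w_{N+1}=0$ and $W=w_1+\cdots+w_N$,
\[
Qw_\ell\leq\rho w_\ell+w_{\ell+1}\quad(1\leq\ell\leq N),\qquad q\leq MW.
\]

\noindent{\bf Assumption (A2):}

\noindent{\bf (i)} $U$ and $V$ are compact;

\noindent{\bf (ii)} $r(i,a,b)$, $q(j|i,a,b)$ and $Q^{ab}W(i)$ are continuous in $(a,b)$;

\noindent{\bf (iii)} $r\leq MW$ and $\psi_2<\psi_1\leq MW$;

\noindent{\bf (iv)} there is $\tilde W\geq0$ with $qW\leq M\tilde W$ and $Q\tilde W\leq c\tilde W+M$.

For $\rho=0$ these are the hypotheses of \cite{PS}, with every constant except the growth rate $c$ of $\tilde W$ absorbed in $M$. Let $\cG_M$ be the class of games that satisfy them with $W(0),\tilde W(0)\leq M$. The letter $C$ denotes positive constants depending only on $\alpha,c,\rho,N,M$. We write $x\asymp y$ when $x/y$ and $y/x$ are bounded by such a constant.

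Put $\eps_0=\frac12\min\{1,\alpha-\rho,c-\rho\}$. For $0<\eps\leq\eps_0$ let $W_\eps=\sum_\ell\eps^{1-\ell}w_\ell$, and let $W_*=W_{\eps_0}$. Then
\begin{equation}\label{We}
0<W\leq W_*\leq W_\eps\leq\eps^{1-N}W,\qquad QW_\eps\leq(\rho+\eps)W_\eps .
\end{equation}
A suitable constant multiple $Z$ of $\tilde W+M/c+W_*$ satisfies
\begin{equation}\label{Z}
QZ\leq cZ,\qquad(\alpha+c+q+1)W_*\leq Z\leq C(1+W+\tilde W).
\end{equation}
We use two standard facts, see \cite{GH09}. The inequalities $QW_*\leq\alpha W_*$ and $q\leq MW_*$ exclude explosion. If $f\geq0$ and $Qf\leq\beta f$, then $e^{-\beta t}f(X_t)$ is a supermartingale.

\section{Rates of Convergence for the Value and the Strategies}
Let $B_W(S)$ be the set of non-negative functions bounded by a multiple of $W$. For $\phi\in B_W(S)$ define
\[
H\phi(i)=\min_{\mu\in\mathcal{P}(U)}\max_{\nu\in\mathcal{P}(V)}\big[r(i,\mu,\nu)+Q^{\mu\nu}\phi(i)\big].
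\]
By (A2)(ii) and Fatou's lemma, $Q^{ab}\phi(i)$ is continuous in $(a,b)$. Hence the extrema are attained, and their order can be exchanged by the minimax theorem \cite{Fan}. The operators of \cite{PS} are
\[
I\phi=\phi+p\,(H\phi-\alpha\phi),\qquad T\phi=\min\{\max\{I\phi;\psi_2\};\psi_1\},
\]
where $p(i)=1/(\alpha+q(i)+1)$. Both are monotone. Therefore $u_n=T^n\psi_2$, the sequence of \cite{PS}, increases, while $v_n=T^n\psi_1$ decreases.

Let $\psi_2\leq\phi\leq\psi_1$. A strategy of player $I$ is \emph{$\phi$-greedy} if $\Phi(i)$ is optimal for him in $H\phi(i)$ for every $i$, and $\Theta^1$ is the entrance time of $\{\phi=\psi_1\}$. For player $II$ we use her optimal actions and the set $\{\phi=\psi_2\}$. The saddle point of \cite{PS} is a pair of $u^*$-greedy strategies. The losses of the two players are
\[
\cL_1(i,\phi)=\sup J_\alpha(i,\cdot)-u^*(i),\qquad \cL_2(i,\phi)=u^*(i)-\inf J_\alpha(i,\cdot).
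\]
In each case the extremum is over the $\phi$-greedy strategies of the player concerned and all strategies of the opponent. The rates will be expressed through
\[
\theta=\min\Big\{1,\frac{\alpha-\rho}{c-\rho}\Big\},\qquad\omega=(N-1)(1-\theta),\qquad\cE(x)=x^{-\theta}\log^{\omega}(x+2),
\]
and
\[
k_n=\begin{cases}\big(n^{\theta}\sqrt{\log n}\big)^{1/(1+\theta)}&\mbox{if }\alpha<c,\\ \sqrt n&\mbox{if }\alpha\geq c.\end{cases}
\]
Thus $\cE(k_n)\asymp n^{-\theta^2/(1+\theta)}(\log n)^{\omega-\theta/(2+2\theta)}$ if $\alpha<c$, and $\cE(k_n)=n^{-1/2}$ if $\alpha\geq c$. Assumptions (A1) and (A2) are in force throughout this section.

\begin{prop}\label{ver}
Let $f\in B_W(S)$, let $A\subset S$, and let $\Theta_A$ be the entrance time of $A$.
\begin{itemize}
\item[(i)] Suppose $f\geq\psi_2$ on $S$, $f\geq\psi_1$ on $A$, and $r+Qf\leq\alpha f$ off $A$ whenever player $I$ uses $\Phi$. Then $(\Phi,\Theta_A)$ ensures $J_\alpha\leq f$.
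\item[(ii)] Suppose $f\leq\psi_1$ on $S$, $f\leq\psi_2$ on $A$, and $r+Qf\geq\alpha f$ off $A$ whenever player $II$ uses $\Psi$. Then $(\Psi,\Theta_A)$ ensures $J_\alpha\geq f$.
\end{itemize}
\end{prop}
\begin{proof}
We have $\sum_j|q(j|i,a,b)|W_*(j)\leq CZ(i)$ and $\mathbb{E}_iZ(X_t)\leq e^{ct}Z(i)$. So the local martingale
\[
e^{-\alpha t}f(X_t)+\int_0^te^{-\alpha s}(\alpha f-Qf)(X_s)\,ds
\]
has integrable variation on bounded intervals, and is a martingale. Stop it at $t\wedge\Theta^1\wedge\Theta^2$ and insert the assumed inequalities. The contribution of $f(X_t)$ on $\{\Theta^1\wedge\Theta^2>t\}$ vanishes as $t\to\infty$, because $\mathbb{E}_i[e^{-\alpha t}W_*(X_t)]\leq e^{-\eps_0t}W_*(i)$. The other terms converge monotonically to the corresponding parts of $J_\alpha$.
\end{proof}

For $\beta>0$ and $f\geq0$ let
\[
\cA_\beta f=\sup_{a,b}\frac{(q+1)f+Q^{ab}f}{\beta+q+1},\qquad\cA=\cA_\alpha .
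\]
Each $\cA_\beta$ is a supremum of positive kernels. If $\phi\geq\phi'$, then
\begin{equation}\label{lip}
0\leq T\phi-T\phi'\leq\cA(\phi-\phi').
\end{equation}
Let $F$ be a smooth function on $(0,\infty)^2$ that is concave, non-decreasing in each variable and homogeneous of degree one. Bounding $F$ by its tangent planes gives, for positive $f,g$ and any positive kernel $K$,
\begin{equation}\label{conc}
KF(f,g)\leq F(Kf,Kg),\qquad QF(f,g)\leq\partial_1F(f,g)\,Qf+\partial_2F(f,g)\,Qg.
\end{equation}
We apply this to geometric means, to functions $(y^{-\eta}+\kappa z^{-\eta})^{-1/\eta}$ with $\eta,\kappa>0$, and to their compositions.

Fix $n\geq3$; no constant below depends on $n$. Set
\[
(\eps,\vartheta)=\begin{cases}\Big(\dfrac{\eps_0}{\log n},\ \dfrac{\alpha-\rho-\eps}{c-\rho-\eps}\Big)&\mbox{if }\alpha<c,\\[2mm] (\eps_0,1)&\mbox{if }\alpha\geq c,\end{cases}
\]
and define
\[
Y=W_\eps,\qquad B=Y^{1-\vartheta}Z^{\vartheta},\qquad G_m=\big(W_*^{-1}+\eps_0mZ^{-1}\big)^{-1}\quad(m\geq0).
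\]
In both cases $(1-\vartheta)(\rho+\eps)+\vartheta c\leq\alpha$, with equality if $\alpha<c$. Also $0\leq\theta-\vartheta\leq1/\log n$, since the difference is $\eps(1-\theta)/(c-\rho-\eps)$. From \eqref{We}, \eqref{Z} and \eqref{conc} we obtain
\begin{equation}\label{B}
QB\leq\alpha B,\qquad B\leq C(\log n)^\omega Z,\qquad x^{\theta-\vartheta}\leq e\quad(1\leq x\leq n).
\end{equation}

\begin{prop}\label{ker}
We have $\cA_cG_m\leq G_{m+1}$ for $m\geq0$, and $\cA^mW\leq Cm^{-\vartheta}B$ for $m\geq1$.
\end{prop}
\begin{proof}
By \eqref{We} and \eqref{Z}, $\cA_cZ\leq Z$ and
\[
\frac1{\cA_cW_*}\geq\frac1{W_*}+\frac{c-\rho-\eps_0}{(q+1+\rho+\eps_0)W_*}\geq\frac1{W_*}+\frac{\eps_0}{Z}.
\]
The first claim follows from \eqref{conc}. Note that $G_0=W_*$ and $G_m\leq Z/(\eps_0m)$. If $\alpha\geq c$, then $\cA\leq\cA_c$ and the second claim follows as well. If $\alpha<c$, then
\[
\alpha+q+1\geq(\rho+\eps+q+1)^{1-\vartheta}(c+q+1)^{\vartheta},
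\]
so H\"older's inequality gives
\[
\cA\big(Y^{1-\vartheta}G_m^\vartheta\big)\leq(\cA_{\rho+\eps}Y)^{1-\vartheta}(\cA_cG_m)^\vartheta\leq Y^{1-\vartheta}G_{m+1}^\vartheta .
\]
Iterate this, starting from $W\leq Y^{1-\vartheta}G_0^\vartheta$.
\end{proof}

The minimizer's loss is governed by the residual $Iu_n-u_n$. When $\alpha<c$, we bound it by a quantity that is smaller, by a factor $\sqrt{\log n}$, than the bound Proposition \ref{ker} gives for the error. The gain comes from the term $+1$ in the definition of $p$, which makes $I$ an averaged operator.

\begin{prop}\label{res}
At every state where $u_n<\psi_1$ and $Z\leq k_nY$,
\[
Iu_n-u_n\leq Ck_n^{-1-\theta}B.
\]
\end{prop}
\begin{proof}
We first remove the obstacles from the averaging. Write $I\phi=p\phi+I^\circ\phi$, where $I^\circ\phi=p(H\phi+q\phi)$, and let $\cB f=p\sup_{a,b}(qf+Q^{ab}f)$. Then $\cA f=\cB f+pf$, and $0\leq I^\circ\phi-I^\circ\phi'\leq\cB(\phi-\phi')$ for $\phi\geq\phi'$. Define
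\[
s_m=\big(I^\circ u_m-(1-p)\psi_2\big)^+,\qquad y_0=0,\qquad y_{m+1}=py_m+s_m .
\]
Both sequences are non-decreasing in $m$. We claim that
\begin{equation}\label{uy}
u_m=\min\{\psi_1;\psi_2+y_m\}.
\end{equation}
Assume this for $m$ and fix a state. If $u_m=\psi_1$, both sides stay equal to $\psi_1$. Otherwise $u_m=\psi_2+y_m$. If $s_m>0$, then $Iu_m=\psi_2+y_{m+1}$. If $s_m=0$, then $y_m=y_{m+1}=0$ and $Iu_m\leq\psi_2$. This proves \eqref{uy}. It also shows that $Iu_n-u_n\leq y_{n+1}-y_n$ wherever $u_n<\psi_1$.

Put $D_{m,d}=y_{m+d}-y_m$. By \eqref{uy}, $u_{m+d}-u_m\leq D_{m,d}$. Hence $s_{m+d}-s_m\leq\cB D_{m,d}$ and $D_{m+1,d}\leq\cA D_{m,d}$. Since $s_m\leq CW$ and $1-p\geq\alpha/(1+\alpha)$, we have $D_{m,d}\leq CW$ for all $m,d$. Proposition \ref{ker} now gives
\begin{equation}\label{crude}
D_{m,d}\leq Cm^{-\vartheta}B\qquad(m\geq1).
\end{equation}
If $\alpha\geq c$, this with $m=n$ and $d=1$ is the assertion.

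Let $\alpha<c$. For $m\geq2$ and $d\geq1$, expand $y_m=s_{m-1}+ps_{m-2}+p^2y_{m-2}$, do the same for $y_{m+d}$, and pair the terms as follows:
\begin{align*}
D_{m,d}={}&(1-p)(s_{m+d-1}-s_{m-1})+p(s_{m+d-2}-s_{m-1})\\
&+p(s_{m+d-1}-s_{m-2})+p^2D_{m-2,d}.
\end{align*}
Consequently
\begin{equation}\label{walk}
D_{m,d}\leq(1-p)\cB D_{m-1,d}+p\cB D_{m-1,d-1}+p\cB D_{m-2,d+1}+p^2D_{m-2,d}.
\end{equation}
Here the gap $d$ moves like a symmetric random walk that is absorbed at $0$. To exploit this, let $h_t(d)=1-((1-d/\sqrt t)^+)^2$ for $t>0$. If $1\leq d<\sqrt t$ and $0<\sigma\leq\frac14$, then
\begin{equation}\label{heat}
(1-2\sigma)h_{t-\sigma}(d)+\sigma h_{t-\sigma}(d-1)+\sigma h_{t-\sigma}(d+1)\leq h_t(d).
\end{equation}
Indeed, $\partial_th_t\geq-1/(4t)$ and $t>1$ give $h_{t-\sigma}\leq h_t+\sigma/(3t)$. Also $h_t$ is concave with second derivative $-2/t$ on $[d-1,d]$, so its second difference at $d$ is at most $-1/t$.

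Let $m_0=\lfloor n/2\rfloor$ and $\kappa=2c(1+\alpha)/\alpha$. We prove by induction on $m\geq m_0$ that, for a suitable constant $C_1$,
\begin{equation}\label{ind}
D_{m,d}\leq C_1\big[n^{-\vartheta}h_t(d)B+e^{\kappa t}G_{m-m_0}\big]\qquad(d\geq0,\ t>0).
\end{equation}
For $m\leq m_0+1$ this follows from $D_{m,d}\leq CW$ and $G_0\geq G_1\geq W/2$. For $d=0$ it is trivial, and for $d\geq\sqrt t$ it follows from \eqref{crude}. These cases determine $C_1$.

In the remaining case fix a state $i$ and put $\sigma=p(i)(1-p(i))$. Bound the right side of \eqref{walk} at $i$ by the induction hypothesis, with $t-\sigma$ in place of $t$. Since $QB\leq\alpha B$, we have $\cB B\leq(1-p)B$. So, by \eqref{heat}, the terms containing $B$ total at most $C_1n^{-\vartheta}h_t(d)B(i)$. With $j=m-m_0$, the other terms total $C_1e^{\kappa(t-\sigma)}(\cB G_{j-1}+p\cA G_{j-2})(i)$. Now $\cA\leq(1+cp)\cA_c$, so Proposition \ref{ker} gives, at $i$,
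\[
\cB G_{j-1}+p\cA G_{j-2}\leq(1+cp)\cA G_{j-1}\leq(1+cp)^2G_j\leq e^{\kappa\sigma}G_j .
\]
This completes the induction.

Take $m=n$, $d=1$ and $t=(1-\theta)(\log n)/(4\kappa)$ in \eqref{ind}. As $h_t(1)\leq2/\sqrt t$,
\[
D_{n,1}\leq Cn^{-\theta}(\log n)^{-1/2}B+Cn^{-1+(1-\theta)/4}Z.
\]
Where $Z\leq k_nY$, we have $Z/B\leq k_n^{1-\vartheta}\leq Cn^{(1-\theta)/2}$, because $k_n\leq C\sqrt n$. There the second term is at most $Cn^{-\theta-(1-\theta)/4}B$ and is absorbed by the first. Since $k_n^{1+\theta}=n^\theta\sqrt{\log n}$, the proof is complete.
\end{proof}

We can now prove the upper bounds.

\begin{theorem}\label{upper}
Assume {\bf (A1)} and {\bf (A2)}. The game has the value $u^*=\lim u_n=\lim v_n$, and the following hold for all $n\geq3$ and $i\in S$.
\begin{itemize}
\item[(i)] Each of $u^*(i)-u_n(i)$, $v_n(i)-u^*(i)$, $\cL_2(i,u_n)$ and $\cL_1(i,v_n)$ lies between $0$ and $C\cE(n)\,(1+W(i)+\tilde W(i))$.
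\item[(ii)] $\cL_1(i,u_n)\leq C\cE(k_n)\,(1+W(i)+\tilde W(i))$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Where $u_n>\psi_2$, the inequality $Tu_n\geq u_n$ forces $Iu_n\geq u_n$, that is, $Hu_n\geq\alpha u_n$. By Proposition \ref{ver}, every $u_n$-greedy strategy of player $II$ ensures $J_\alpha\geq u_n$. In the same way every $v_n$-greedy strategy of player $I$ ensures $J_\alpha\leq v_n$. By \eqref{lip}, Proposition \ref{ker} and \eqref{B},
\[
v_n-u_n\leq M\cA^nW\leq Cn^{-\vartheta}B\leq C\cE(n)Z .
\]
This proves (i) and the existence of the value.

(ii) Let $C_2=M/\eps_0$. Then $C_2W_*\geq\psi_1$ and $r+Q(C_2W_*)\leq\alpha C_2W_*$. Put $\eta=1-\theta$ if $\alpha<c$, and $\eta=1$ otherwise. For a constant $C_3\geq2^{1/\eta}C_2$ to be chosen, define
\[
x=\frac{Z}{k_nY},\qquad g=C_3Y(1+x^{-\eta})^{-\vartheta/\eta},\qquad f=\min\{u_n+g;\,C_2W_*\}.
\]
Until $C_3$ is chosen, the constants $C$ do not depend on it. We check the conditions of Proposition \ref{ver}(i) for $f$, a $u_n$-greedy control $\Phi$, and $A=\{u_n=\psi_1\}$. Since $f\geq u_n$, only the drift inequality needs proof.

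At any state, $Qf$ is at most $Q$ applied to the function that attains the minimum there. So it suffices to consider states where $u_n<\psi_1$ and $g<C_2W_*$, and to show that at these states
\begin{equation}\label{goal}
\alpha g-Qg\geq Hu_n-\alpha u_n=(Iu_n-u_n)/p .
\end{equation}
At such a state $x<1$, because $x\geq1$ would give $g\geq C_2Y\geq C_2W_*$. Therefore $g\geq2^{-1/\eta}C_3Yx^\vartheta$, and Proposition \ref{res} applies.

We have $g=C_3Y^{1-\vartheta}(Y^{-\eta}+k_n^\eta Z^{-\eta})^{-\vartheta/\eta}$ and $Z\,\partial g/\partial Z=\vartheta g/(1+x^\eta)$. Hence \eqref{conc} gives
\[
Qg\leq\Big(\rho+\eps+\frac{\vartheta(c-\rho-\eps)}{1+x^\eta}\Big)g .
\]
Since $\vartheta(c-\rho-\eps)\leq\alpha-\rho-\eps$ and $\alpha-\rho-\eps\geq\eps_0$, it follows that
\begin{equation}\label{gain}
\alpha g-Qg\geq\eps_0\frac{x^\eta}{1+x^\eta}\,g\geq\frac{C_3}{C}\,Yx^{\eta+\vartheta}.
\end{equation}
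On the other hand, $1/p\leq Z/W_*$. If $\alpha\geq c$, then $Y=W_*$ and $B=Z$, so
\[
(Iu_n-u_n)/p\leq Ck_n^{-2}Z^2/Y=CYx^{2}=CYx^{\eta+\vartheta}.
\]
If $\alpha<c$, we use $1/p\leq C_2Z/g$ and $\eta+\vartheta\leq1$ to get
\[
(Iu_n-u_n)/p\leq Ck_n^{-1-\theta}BZ/g\leq CY^2x^{1+\vartheta}/g\leq CYx\leq CYx^{\eta+\vartheta}.
\]
In both cases \eqref{gain} implies \eqref{goal} once $C_3$ is large enough.

Thus every $u_n$-greedy strategy of player $I$ ensures $J_\alpha\leq f\leq u^*+g$. Finally, by \eqref{B} and $\log(k_n+2)\asymp\log n$, we have $g\leq C_3k_n^{-\vartheta}B\leq C\cE(k_n)Z$.
\end{proof}

\section{Examples}
We show that the rates in Theorem \ref{upper} cannot be improved. In this section the constants depend only on $\alpha,c,\rho,N$, and $n$ is large.

Consider a queue that is subject to a total breakdown. Its states are $0,1,2,\dots$ and an absorbing state $\partial$. Given rates $\lambda_i>0$ and numbers $1=\pi_0\geq\pi_1\geq\cdots>0$, state $i$ is left at rate $\lambda_i$. The next state is $i+1$ with probability $\pi_{i+1}/\pi_i$, and $\partial$ otherwise. If $f(\partial)=0$, then
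\begin{equation}\label{line}
\pi_iQf(i)=\lambda_i\big(\pi_{i+1}f(i+1)-\pi_if(i)\big).
\end{equation}
Put
\[
P_i(\beta)=\prod_{j<i}(1+\beta/\lambda_j),\qquad\Gamma_i=\pi_i/P_i(\alpha),\qquad R_i=\Gamma_iW(i).
\]
Thus $\Gamma_i$ is the discounted probability of reaching $i$ from $0$. We now choose the rates, the Lyapunov functions and a special state $k$. The Lyapunov functions are defined to vanish at $\partial$, and afterwards the constant $1$ is added to $w_N$. This preserves (A1) and makes $W$ positive.

\noindent{\bf Case $\alpha<c$.} Let $k=\lceil k_n\rceil$, $\pi_i=2^{-i}$, and
\[
t_i=\frac{\log\big((i+3)\log^{N-1}(i+3)\big)}{c-\rho},\qquad\lambda_i=\frac1{t_{i+1}-t_i}\asymp i+1 .
\]
Since $\sum\lambda_j^{-2}<\infty$, we have $P_i(\beta)\asymp e^{\beta t_i}$ for $\beta=\rho,\alpha,c$. With superscripts denoting derivatives in $\beta$, define
\[
w_\ell(i)=2^i\,\frac{P_i^{(N-\ell)}(\rho)}{(N-\ell)!},\qquad\tilde W(i)=2^iP_i(c).
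\]
The identity $\lambda_i(P_{i+1}(\beta)-P_i(\beta))=\beta P_i(\beta)$ and its derivatives, together with \eqref{line}, give $Qw_\ell=\rho w_\ell+w_{\ell+1}$ and $Q\tilde W=c\tilde W$.

The ratio $P_i^{(d)}(\rho)/(d!\,P_i(\rho))$ is the $d$th elementary symmetric function of the numbers $(\lambda_j+\rho)^{-1}$, $j<i$. These numbers have sum $t_i+O(1)$ and a bounded sum of squares. So the ratio is $1$ for $d=0$ and $t_i^d/d!+O(t_i^{d-1})$ for $d\geq1$. Therefore
\[
W(i)\asymp2^ie^{\rho t_i}t_i^{N-1}.
\]
As $e^{(c-\rho)t_i}\asymp\lambda_it_i^{N-1}$, we conclude that $q\leq CW$, $qW\leq C\tilde W$, and
\[
R_i\asymp e^{-(\alpha-\rho)t_i}t_i^{N-1}\asymp\cE(i+1).
\]

\noindent{\bf Case $\alpha\geq c$.} Let $k=1$, $\lambda_0=1$, $\lambda_1=\sqrt n$, and $\lambda_i=n$ for $i\geq2$. Take $\pi_i=\lambda_i^{-2}$, $w_1(i)=\lambda_i$, $w_\ell=0$ for $\ell>1$, and $\tilde W(i)=\lambda_i^2$. By \eqref{line}, $Qw_1\leq0$ and $Q\tilde W=0$. Also $q\leq W$ and $qW\leq2\tilde W$. For $i\leq n+2$ we have $P_i(\alpha)\asymp1$, and hence $R_i\asymp1/\lambda_i$.

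In both cases $W(0)$ and $\tilde W(0)$ are bounded. Define
\[
\underline R=\min_{k<i\leq k+n+1}R_i,\qquad\sigma_n^2=1+\sum_{j=k}^{k+n}\lambda_j^{-1}.
\]
Then $\sigma_n^2\leq C\log n$ in the first case and $\sigma_n^2\leq C$ in the second. The definition of $k_n$ now gives, in both cases,
\begin{equation}\label{facts}
\underline R\asymp\cE(n),\qquad R_k\asymp\cE(k_n),\qquad\frac{\lambda_k\underline R}{\sigma_nR_k}\geq\frac1C .
\end{equation}

For $k<m\leq k+n+1$, the \emph{game with prize at $m$} has no controls, and its pay-offs are
\[
r=0,\qquad\psi_1=2W_*,\qquad\psi_2=(\underline R/\Gamma_m)1_{\{m\}}\leq W .
\]

\begin{prop}\label{prize}
The game with prize at $m$ has value $u^*(i)=\underline R/\Gamma_i$ for $i\leq m$, and value $0$ elsewhere. Moreover $u^*<\psi_1$. Let $\tau_0,\tau_1,\dots$ be independent, with $\mathbb{P}(\tau_j>d)=p(j)^d$ for $d=0,1,\dots$. Then
\begin{equation}\label{iter}
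u_s(i)=u^*(i)\,\mathbb{P}(\tau_i+\cdots+\tau_{m-1}\leq s)\qquad(i<m,\ s\geq0).
\end{equation}
Further, $m$ can be chosen so that $\mathbb{P}(\tau_k+\cdots+\tau_{m-1}=n+1)\geq1/(C\sigma_n)$.
\end{prop}
\begin{proof}
Let $f$ be the proposed value. It is the expected discounted pay-off from stopping at $m$. Since $e^{-\alpha t}W_*(X_t)$ is a supermartingale, $f\leq W_*<\psi_1$. Also $f\geq\psi_2$, with equality at $m$. By \eqref{line}, $Qf=\alpha f$ off $m$, and $Qf(m)\leq0$. Proposition \ref{ver} gives $u^*=f$.

The ratios $F_s(i)=u_s(i)/u^*(i)$ satisfy $F_s(m)=1$. For $i<m$ they satisfy $F_0(i)=0$ and
\[
F_{s+1}(i)=p(i)F_s(i)+(1-p(i))F_s(i+1).
\]
This proves \eqref{iter}.

Write $\Sigma_m=\tau_k+\cdots+\tau_{m-1}$, and regard the $\tau_j$ as the waiting times between successes in a sequence of trials. The events $\{\Sigma_m=n+1\}$, $k<m\leq k+n+1$, are disjoint. Their union is the event that trial $n+1$ succeeds, which has probability at least $\gamma:=\alpha/(1+\alpha)$. The means $\mathbb{E}\Sigma_m$ are at least $1$ apart, and the variances are at most $C\sigma_n^2$.

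Let $L$ be a large constant multiple of $\sigma_n$. Consider the indices with $\mathbb{E}\Sigma_m\leq n+1-L$, if there are any, and let $m'$ be the largest. The events with these indices are contained in $\{\Sigma_{m'}\geq n+1\}$, which has probability at most $\gamma/4$ by Chebyshev's inequality. The indices with $\mathbb{E}\Sigma_m\geq n+1+L$ are treated in the same way, using the smallest of them. At most $2L+1$ indices remain, and their events have total probability at least $\gamma/2$. One of them is the required $m$.
\end{proof}

\begin{theorem}\label{lower}
There are $M$, $n_0$ and $\delta>0$, depending only on $\alpha,c,\rho,N$, such that for every $n\geq n_0$ the class $\cG_M$ contains the following.
\begin{itemize}
\item[(i)] A game in which $u^*(0)-u_n(0)\geq\delta\cE(n)$ and $\cL_2(0,u_n)\geq\delta\cE(n)$.
\item[(ii)] Two games whose values at $0$ differ by at least $\delta\cE(n)$, although they have the same transition rates, the same Lyapunov functions, and the same pay-offs at every state within $n$ jumps of $0$.
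\item[(iii)] A game in which player $I$ has two actions, player $II$ has one, and $\cL_1(0,u_n)\geq\delta\cE(k_n)$.
\end{itemize}
If $\alpha<c$, there is also a single game in $\cG_M$ with $u^*(0)-u_n(0)\geq\delta\cE(n)$ for all $n\geq n_0$.
\end{theorem}
\begin{proof}
(i) Put the prize at $m=k+n+1$, and raise $\psi_2(0)$ to $\underline R/2$. The value does not change. By \eqref{iter}, $u_s(1)=0$ for $s\leq n$, so $u_n(0)=\underline R/2=\psi_2(0)$. The greedy strategy of player $II$ therefore stops at once. Both the error and the loss equal $\underline R/2$.

(ii) Compare the game with prize at $k+n+1$ with the game in which this prize is removed. Their values at $0$ are $\underline R$ and $0$.

(iii) Choose $m$ as in the last part of Proposition \ref{prize}. Let $\bar u_s$ and $\bar u^*$ be the iterates and the value of the game with prize at $m$. Then $\bar u^*(k)=W(k)\underline R/R_k$. By \eqref{iter} and \eqref{facts}, there is a constant $\delta_1\in(0,1]$ such that
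\begin{align*}
Q\bar u_n(k)&=\alpha\bar u_n(k)+\frac{\bar u_{n+1}(k)-\bar u_n(k)}{p(k)}\\
&\geq\lambda_k\bar u^*(k)\,\mathbb{P}(\Sigma_m=n+1)\geq2\delta_1W(k).
\end{align*}
Give player $I$ a second action, \emph{wait}. At state $k$ it sets all transition rates to zero and the reward rate to $\delta_1W(k)$. Elsewhere it has the same effect as the original action, \emph{go}. The function $q$ is unchanged, and (A1) and (A2) hold with the same Lyapunov functions.

The iterates of the new game satisfy $u_s\leq\bar u_s$, with equality at $\partial$ and at all states beyond $k$. Hence $Q^{\rm go}u_n(k)\geq Q\bar u_n(k)\geq2\delta_1W(k)$. In $Hu_n(k)$, therefore, going costs at least $2\delta_1W(k)$, whereas waiting costs $\delta_1W(k)$. So every $u_n$-greedy strategy of player $I$ waits at $k$. It never stops, because $u_n\leq\bar u^*<\psi_1$. If player $II$ does not stop either, the pay-off from $0$ is
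\[
\Gamma_k\,\delta_1W(k)/\alpha=\delta_1R_k/\alpha .
\]
But $u^*(0)\leq\bar u^*(0)=\underline R$, and $\underline R/R_k\to0$. Now (iii) follows from \eqref{facts}.

For the last assertion, note that the queue does not depend on $n$ when $\alpha<c$. Take $r=W$, $\psi_2=0$ and $\psi_1=2W_*/\eps_0$. The total discounted reward is at most $W_*/\eps_0<\psi_1$, so it is the value, by Proposition \ref{ver} with $A=\emptyset$. Setting $r(i)=0$ for all $i\geq n$ does not change $u_n(0)$, and lowers the value at $0$ by
\[
\sum_{i\geq n}\frac{R_i}{\lambda_i+\alpha}\geq\frac{\cE(n)}{C}.
\]
Since $u_n(0)$ is at most this lower value, the assertion follows.
\end{proof}

Together, Theorems \ref{upper} and \ref{lower} show that for every sufficiently large $M$, with constants now depending also on $M$,
\[
\sup_{\cG_M}\big(u^*(0)-u_n(0)\big)\asymp\sup_{\cG_M}\cL_2(0,u_n)\asymp\cE(n),\qquad\sup_{\cG_M}\cL_1(0,u_n)\asymp\cE(k_n).
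\]
By Theorem \ref{lower}(ii), any estimate of $u^*(0)$ that uses only the transition rates, the Lyapunov functions and the pay-offs within $n$ jumps of $0$ has worst-case error at least $\delta\cE(n)/2$. This covers $n$ steps of value iteration with any choice of uniformization rates, and also $n$ steps of its relaxed, anchored or momentum variants, provided that the initial function at each state uses only the pay-offs there and that the coefficients do not depend on the pay-offs. Among all such methods, the iteration of \cite{PS} has the best possible order for the value. For the minimizer's strategy it does not, since replacing $u_n$ by $v_n$ improves the guaranteed loss from $\cE(k_n)$ to $\cE(n)$.

\end{document}
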